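\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\tht}{\theta}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\VMO}{\mathrm{VMO}}
\newcommand{\tnat}{\tau_n^{\mathrm{nat}}}
\newcommand{\tfro}{\tau_n^{\mathrm{F}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{\bf Two-sided clustering estimates for Toeplitz preconditioning, with applications to the superlinear solution of large FDE linear systems}
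\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This note deals with sequences of real, symmetric, positive definite Toeplitz matrices that need not have a generating function, as happens for distributed order fractional differential equations (FDEs). We determine when such a sequence has a positive definite sine transform ($\tau$) preconditioner with a strong eigenvalue cluster at one. This happens if and only if the canonical correlations between the two halves of the matrices are strongly clustered at zero. The criterion comes from a two-sided estimate for a single matrix, with absolute constants and with no assumption on the conditioning.

For a fixed nonnegative integrable symbol $f\ne0$, a circulant preconditioner with a strong cluster exists if and only if $f=|p|^2\e^v$, where $p$ is a polynomial and $v$ has vanishing mean oscillation. The same holds for $\tau$ preconditioners when $f$ is even, and one explicit $O(n\log n)$ construction works for all these symbols.

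Finally, we bound the number of outliers from both sides for size-dependent positive mixtures of the symbols $|\tht|^\al$, $0\le\al\le2$. This proves the strong cluster observed numerically by Bogoya, Grudsky, Serra-Capizzano, and Tablino-Possio. If instead the orders stay in a compact subset of $(0,2)$, then for each small tolerance the least number of outliers left by a circulant or $\tau$ preconditioner has exact order $\log n$.\\[2ex]
\textbf{Subclass:} MSC 15B05, 15A18, 65F08, 26A33
\end{abstract}

\section{Introduction}

On a uniform grid, a fractional differential equation (FDE) with constant coefficients leads to dense and ill-conditioned Toeplitz matrices $A_n$. A product with $A_n$ costs $O(n\log n)$ operations, so the usual solver in the positive definite case is the preconditioned conjugate gradient (PCG) method. The preconditioner $P_n$ is most often a circulant matrix or a $\tau$ matrix, that is, a matrix diagonalized by the discrete sine transform; see \cite{ChSt89,HuLi21,MaSe21} and the references therein.

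The property behind the superlinear convergence of these methods is the \emph{strong cluster at one}: for every $\eps>0$, the number of eigenvalues of $P_n^{-1}A_n$ outside $(1-\eps,1+\eps)$ is bounded independently of $n$. When $A_n=T_n(f)$ has a fixed generating function $f$, it is known to be attainable if $f$ is positive and in the Wiener class \cite{ChSt89}, if $f$ is positive and continuous \cite{ChYe92}, and if $f$ is continuous with finitely many zeros of even order \cite{DiB95,PoSt99,Se99}. It fails for T.~Chan's preconditioner when $f$ has a jump \cite{YeCh93}, and there are general barriers in the multilevel case \cite{SeTy99}. For zeros of fractional order, the results of \cite{HuLi21,NoSe16} bound the preconditioned spectrum but do not decide the clustering. To our knowledge, no necessary and sufficient condition was available.

Distributed order FDEs \cite{BoGr21a,BoGr21b,MaSe21} add a further difficulty, because their symbols change with the matrix order. Bogoya, Grudsky, Serra-Capizzano, and Tablino-Possio \cite{BoGr21b} studied
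\begin{equation}\label{eq:model}
A_n=T_n(f_n),\qquad f_n(\tht)=\sum_{j=0}^{n-1}h^{jh}|\tht|^{2-jh},\qquad h=\frac1n.
\end{equation}
Their experiments indicate a strong cluster for the natural and the Frobenius optimal $\tau$ preconditioners, but only a weak cluster, with $o(n)$ outliers, could be justified.

Starting from this example, we ask which sequences of positive definite Toeplitz matrices admit a strong cluster at all. Preconditioners are always understood to be positive definite. We prove the following.
\begin{itemize}
\item An arbitrary real sequence has a $\tau$ preconditioner with a strong cluster if and only if its $2\times2$ block Jacobi preconditioner gives a strong cluster (Theorem~\ref{th:main}). No symbol enters the statement, and matrices of different orders need not be related.
\item For a fixed symbol $0\le f\in L^1$, $f\ne0$, a circulant preconditioner with a strong cluster exists if and only if $f=|p|^2\e^v$, with $p$ a polynomial and $v\in\VMO$. For even $f$ the same holds in the $\tau$ algebra (Theorem~\ref{th:fixed}). This is the class found by Helson and Sarason \cite{HeSa67,Sa72} in the theory of stationary processes.
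\item For size-dependent positive mixtures of $|\tht|^\al$, $0\le\al\le2$, the number of outliers is governed by the number of frequency scales at which the local order of the symbol is away from $0$ and $2$ (Theorem~\ref{th:fde}). The strong cluster for \eqref{eq:model} follows, and so does a $\log n$ barrier for every single order $\al\in(0,2)$.
\end{itemize}

Section~\ref{sc:main} sets up the problem and proves the upper and lower bounds. Section~\ref{sc:appl} treats fixed symbols and distributed order FDEs. Section~\ref{sc:final} contains conclusions and open problems.

\section{The problem and its solution}\label{sc:main}

Throughout, $n\ge2$, $N=n+1$, and HPD means Hermitian positive definite. The letters $c,C$ denote positive absolute constants that may change from line to line. Any dependence on a parameter is shown by a subscript. We write $A[x]=x^*Ax$. Singular values are numbered $s_0\ge s_1\ge\cdots$ and padded with zeros, and
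\[\|X\|_K=\frac1K\sum_{k<K}s_k(X),\qquad K=1,2,\dots,\]
is the normalized Ky Fan norm. For a sesquilinear form on a pair of Hilbert spaces, these quantities refer to its matrix in orthonormal bases. If the form has norm at most $\eta$ on a pair of subspaces of codimensions $k$ and $l$, then $s_{k+l}\le\eta$.

A vector $x$ is identified with the polynomial $\sum_jx_jz^j$, where $z=\e^{\ii\tht}$, and we put $\check x(z)=x(1/z)$. The Toeplitz, circulant, and $\tau$ matrices of order $n$ are given by
\begin{equation}\label{eq:forms}
\begin{gathered}
T_n(f)[x]=\frac1{2\pi}\int_{-\pi}^{\pi}f|x|^2\dif\tht,\qquad
C_n(\varphi)[x]=\frac1n\sum_{z^n=1}\varphi|x|^2,\\
\tau_n(\varphi)[x]=\frac1{4N}\sum_{z^{2N}=1}\varphi|x-\check x|^2 .
\end{gathered}
\end{equation}
For even $\varphi$, the matrix $\tau_n(\varphi)$ has eigenvalues $\varphi(\tht_j)$ and eigenvectors $(\sin l\tht_j)_{l=1}^n$, where $\tht_j=\pi j/N$ and $1\le j\le n$.

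For HPD matrices $A,B$, let $\de_0\ge\de_1\ge\cdots$ be the numbers $|\la-1|/(\la+1)$, with $\la$ running over the eigenvalues of $B^{-1}A$. They are the singular values of $(A+B)^{-1/2}(A-B)(A+B)^{-1/2}$. We measure clustering by
\[\nu_\eps(A,B)=\#\{k:\de_k>\eps\},\qquad
d_K(A,B)=\frac1K\sum_{k<K}\de_k=\frac1K\int_0^1\min\{K,\nu_\eps(A,B)\}\dif\eps .\]
Clearly
\begin{equation}\label{eq:dnu}
\eps\min\{1,\nu_\eps/K\}\le d_K\le\eps+\nu_\eps/K .
\end{equation}
Hence $\{P_n\}$ gives a strong cluster for $\{A_n\}$ if and only if $\sup_nd_K(A_n,P_n)\to0$ as $K\to\infty$.

The number $\nu_\eps(A,B)$ is the sum of the positive indices of inertia of the two forms $\pm(A-B)-\eps(A+B)$. This observation and the minimax principle give the following rules.
\begin{itemize}
\item[(P1)] Restricting both forms to a subspace of codimension $r$ does not increase $\nu_\eps$ or $d_K$, and lowers them by at most $2r$ and $2r/K$, respectively.
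\item[(P2)] We have $\nu_{\eps+\eta}(A,B)\le\nu_\eps(A,X)+\nu_\eta(X,B)$, and hence $d_K(A,B)\le2d_K(A,X)+2d_K(X,B)$. Here one uses $\frac{1+\eps}{1-\eps}\cdot\frac{1+\eta}{1-\eta}\le\frac{1+\eps+\eta}{1-\eps-\eta}$ for $\eps+\eta<1$.
\item[(P3)] The quantity $d_K$ is symmetric, is subadditive under direct sums, and is invariant under simultaneous congruence or inversion.
\item[(P4)] If $0<W\le A+B$, then $d_K(A,B)\le\|W^{-1/2}(A-B)W^{-1/2}\|_K$. The opposite inequality holds if $W\ge A+B$.
\end{itemize}

Now let $A$ be an HPD Toeplitz matrix of order $n$. Let $T_k$ be its leading block of order $k$, and let $m=\lfloor n/2\rfloor$. Write
\[A=\begin{pmatrix}T_m&B\\B^*&T_{n-m}\end{pmatrix},\qquad D(A)=T_m\oplus T_{n-m},\qquad
\be_K(A)=\big\|T_m^{-1/2}BT_{n-m}^{-1/2}\big\|_K .\]
The singular values $s_k$ entering $\be_K(A)$ are the \emph{canonical correlations} between the two halves of $A$. Apart from $1$, the eigenvalues of $D(A)^{-1}A$ are $1\pm s_k$. Therefore
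\begin{equation}\label{eq:beta}
\tfrac12\be_K(A)\le d_K(A,D(A))\le2\be_K(A).
\end{equation}
We shall compare $\be_K(A)$ with the least value of $d_K(A,P)$ over a matrix algebra.

\subsection{Upper bound for $d_K(A,P)$}

The Frobenius optimal preconditioner \cite{Ch88} is an arithmetic mean of matrices unitarily similar to $A$, and a few very large outliers can spoil such a mean. We use instead the mean defined by the S-divergence \cite{Sr11}, in which each outlier has a bounded influence. Another log-determinant divergence is used for preconditioning in \cite{BoAn23}, and an algebraic analogue of the passage from almost invariant to invariant operators is in \cite{KaPo21}.

\begin{lemma}\label{lm:mean}
Let $\cA$ be the algebra of matrices diagonalized by a fixed unitary matrix, and let $A$ be any HPD matrix of order $n$. The function $\det(A+P)^2/\det P$ attains its minimum over the HPD matrices $P\in\cA$. Let $G$ be a minimizer, and let $S\in\cA$ be unitary, with simple eigenvalues and with $S^n$ a multiple of $I$. Then, for every $K$,
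\[d_K(A,G)\le4\max_jd_K(A,S^{-j}AS^j)\le16\inf_{0<P\in\cA}d_K(A,P).\]
\end{lemma}

\begin{proof}
The function equals $\det A\prod(2+\la+\la^{-1})$, where $\la$ runs over the eigenvalues of $A^{-1}P$. Hence a minimizer exists. Differentiating the logarithm at $G$ shows that the Frobenius projection of $2(A+G)^{-1}$ onto $\cA$ is $G^{-1}$. This projection is $X\mapsto\frac1n\sum_{j<n}S^{-j}XS^j$. Put
\[A^{(j)}=S^{-j}AS^j,\qquad Y_j=G^{1/2}(A^{(j)}+G)^{-1}G^{1/2}.\]
Then $0<Y_j<I$, and the mean of the matrices $Y_j$ is $I/2$. The eigenvalues of $2Y_0-I$ are $(1-\la)/(1+\la)$, with $\la$ an eigenvalue of $G^{-1}A$. Consequently
\[d_K(A,G)=\|2Y_0-I\|_K\le2\max_j\|Y_0-Y_j\|_K .\]
By (P4), (P3), and (P4) again,
\[\tfrac12\|Y_0-Y_j\|_K\le d_K(Y_0,Y_j)=d_K(A+G,A^{(j)}+G)\le d_K(A,A^{(j)}).\]
This proves the first inequality. The second follows from (P2), because $d_K(P,A^{(j)})=d_K(P,A)$ for $P\in\cA$.
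\end{proof}

We call $G$ a \emph{determinant optimal} preconditioner of $A$ in $\cA$. It does not depend on $K$.

\begin{theorem}\label{th:upper}
Let $A$ be an HPD Toeplitz matrix, let $G$ be determinant optimal in $\cA$, and let $K\ge1$.
\begin{itemize}
\item[\rm(i)] If $\cA$ is the circulant or the skew-circulant algebra, then $d_K(A,G)\le C\be_K(A)$.
\item[\rm(ii)] If $A$ is real and $\cA$ is the $\tau$ algebra, then $d_K(A,G)\le C\{\be_K(A)+1/K\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $X\sim Y$ when $d_K(X,Y)\le C\be_K(A)$. By (P2) and (P3), a bounded number of such relations can be chained or added directly. We claim that
\begin{equation}\label{eq:cut}
T_{k+l}\sim T_k\oplus T_l\qquad(k+l\le n).
\end{equation}
If $k\le m$ and $l\le n-m$, this follows from \eqref{eq:beta} by restriction to the indices $m-k+1,\dots,m+l$. Using only that case, we obtain
\begin{align*}
A&\sim T_m\oplus T_{n-m}\sim T_k\oplus T_{m-k}\oplus T_{n-m}\sim T_k\oplus T_{n-k}&&(0<k<m),\\
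A&\sim T_m\oplus T_{n-m}\sim T_m\oplus T_{k-m}\oplus T_{n-k}\sim T_k\oplus T_{n-k}&&(m<k<n).
\end{align*}
One more restriction gives \eqref{eq:cut}.

(i) Let $S$ be the cyclic or the skew-cyclic shift. By \eqref{eq:cut},
\[S^{-j}AS^j\sim S^{-j}(T_j\oplus T_{n-j})S^j=T_{n-j}\oplus T_j\sim A,\]
and Lemma~\ref{lm:mean} applies.

(ii) Consider $Q=[1]\oplus A\oplus[1]\oplus A$, indexed by $\mathbb Z/2N\mathbb Z$. It is invariant under the cyclic shift by $N$. Let $Q_j$ be its shift by $j$, where $0<j<N$, and restrict $Q$ and $Q_j$ to the vectors vanishing at $0,j,N,N+j$. By \eqref{eq:cut}, both restrictions are in the relation $\sim$ with the direct sum $T_{j-1}\oplus T_{n-j}\oplus T_{j-1}\oplus T_{n-j}$ over the four remaining arcs. Hence $d_K(Q,Q_j)\le C\be_K(A)+8/K$.

Lemma~\ref{lm:mean} now gives an HPD circulant $C_{2N}(\varphi)$ with $d_K(Q,C_{2N}(\varphi))\le C\{\be_K(A)+1/K\}$. Since $A$ is real, it commutes with the reversal of coordinates. Together with \eqref{eq:forms}, this gives
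\[Q[x-\check x]=2A[x],\qquad C_{2N}(\varphi)[x-\check x]=2\tau_n(\varphi)[x]\qquad(x\in\mathbb C^n).\]
By (P1), the required bound holds for $\tau_n(\varphi)$. By Lemma~\ref{lm:mean}, it then holds for $G$.
\end{proof}

\subsection{Lower bound for $d_K(A,P)$}

For integers $a<b$, let $\cE(a,b)$ be the space of Laurent polynomials with exponents in the open interval $(a,b)$. Thus $\mathbb C^n=\cE(0,N)$. If $A=(t_{i-j})$ is HPD, then
\[\langle u,w\rangle=\sum_{i,j}t_{i-j}u_j\overline{w_i}\]
is an inner product on every $\cE(a,b)$ with $b-a\le N$. In this subsection all norms and singular values refer to it. Translations are isometries. If $A$ is real, so are the reflections $J_qu=z^{2q}\check u$.

\begin{theorem}\label{th:lower}
Let $A$ be an HPD Toeplitz matrix and let $K\ge1$.
\begin{itemize}
\item[\rm(i)] Let $P_+$ be an HPD circulant and $P_-$ an HPD skew-circulant. The forms
\[\Phi_\pm(u,w)=\langle u,w\rangle\mp\langle z^nu,w\rangle,\qquad u\in\cE(0,m+1),\quad w\in\cE(m,N),\]
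satisfy $\|\Phi_\pm\|_K\le32\,d_K(A,P_\pm)$. In particular, $\be_K(A)\le16\{d_K(A,P_+)+d_K(A,P_-)\}$.
\item[\rm(ii)] If $A$ is real and $P$ is an HPD $\tau$ matrix, then $\be_K(A)\le C\{d_K(A,P)+1/K\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $P$ be the preconditioner under consideration, and let $\de_k$ refer to the pair $A,P$. Removing $k$ eigenvectors of the pencil leaves a subspace $V_k$, of codimension at most $k$, on which $|A[x]-P[x]|\le\de_k(A+P)[x]$. If $\de_k\le1/2$, then
\begin{equation}\label{eq:Vk}
\tfrac13\|u\|^2\le P[u]\le3\|u\|^2,\qquad|w^*Pu-\langle u,w\rangle|\le4\de_k\|u\|\|w\|\qquad(u,w\in V_k).
\end{equation}

(i) Invariance under the cyclic or skew-cyclic shift gives $w^*P_\pm u=\pm(z^{-m}w)^*P_\pm(z^{n-m}u)$. Requiring these four vectors to lie in $V_k$ imposes at most $2k$ conditions on each of $u$ and $w$. By \eqref{eq:Vk}, $s_{4k}(\Phi_\pm)\le8\de_k$. This also holds when $\de_k>1/2$, because $\Phi_\pm$ has norm at most $2$. Summing over $k$ gives the first bound. The second follows from $\be_K(A)=\frac12\|\Phi_++\Phi_-\|_K$.

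(ii) Call a form or an operator \emph{small} if its norm $\|\cdot\|_K$ is at most $C\{d_K(A,P)+1/K\}$. Since $\be_K(A)\le n/K$, we may assume $N\ge10$. Put $M=\lfloor N/10\rfloor$, so that $M\ge N/20$.

\emph{Step 1. If $q<b<e$ are integers with $e-(2q-b)\le N$, then the form $\langle u+J_qu,w\rangle$ is small on $\cE(q,b)\times\cE(b,e)$.}

By translation we take $q=0$, so that $e\le N-b$. The Hermitian matrix $X=\tau_n(z^b+z^{-b})$ commutes with $P$. It acts by multiplying the odd $2N$-periodic extension of a vector by $z^b+z^{-b}$. For $x=z^b\check u\in\cE(0,b)$ we therefore have
\[Xx=z^bx-u,\qquad Xw=z^bw+z^{-b}w .\]
Expand the identity $w^*PXx-(Xw)^*Px=0$ into four terms. With $A$ in place of $P$, its left side becomes
\[\langle z^bx,w\rangle-\langle u,w\rangle-\langle x,z^bw\rangle-\langle x,z^{-b}w\rangle=-\langle u+\check u,w\rangle .\]
Require $u,x,z^bx$ and $w,z^bw,z^{-b}w$ to lie in $V_k$. As in (i), the form satisfies $s_{6k}\le16\de_k$ for every $k$, so it is small.

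\emph{Step 2. Multiplication by $\kappa(\tht)=\big(\frac{\sin M\tht}{M\sin\tht}\big)^2$ is a small operator on $\cE(a,a+M)$.}

This operator is an average of translations by at most $2M-2$, so its norm is at most one. We may take $a=2M$. Then $\kappa u\in\cE(0,5M)$ and $\kappa u=\tau_n(\kappa)u$. Moreover,
\[0\le\kappa(\tht_j)\le100/\min\{j,N-j\}^2 .\]
Suppose that $\de_k\le1/2$, that $u,\kappa u\in V_k$, and that the first $k$ and the last $k$ sine coefficients of $u$ vanish. Since $P$ is diagonal in the sine basis, \eqref{eq:Vk} gives $\|\kappa u\|\le300(k+1)^{-2}\|u\|$. Hence $s_{4k}\le2\de_k+300(k+1)^{-2}$ for every $k$, which proves the step.

\emph{Step 3. Let $0\le a<b\le a'<b'\le N$, with $b-a\le M$ and $b'-a'\le M$. Then $\langle u,w\rangle$ is small on $\cE(a,b)\times\cE(a',b')$.}

Suppose first that $a'-b\le M$. For $0\le i,j<M$, Step 1 applies to the triple $(q,b,b')$ with $q=a-i-j$, because $b'-(2q-b)\le8M$. Averaging over $i$ and $j$, we find that
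\[\langle u,w\rangle+\langle z^{2-2M}\kappa J_au,w\rangle\]
is small. The second term is small by Step 2, and hence so is the first.

If $a'-b>M$, take $q=\lfloor(a+a')/2\rfloor\ge b$. Then $J_qu\in\cE(2q-b,2q-a)$, and $2q-a$ is $a'-1$ or $a'$. By the case already treated, $\langle J_qu,w\rangle$ is small. Step 1, applied to $J_qu$ and the triple $(q,2q-a,b')$, shows that $\langle J_qu+u,w\rangle$ is small. Subtracting proves the step.

\emph{Step 4.} Divide $[0,N]$ at integer points, one of which is $m$, into at most $22$ intervals of length at most $M$. Restrict $A$ and $D(A)$ to the vectors vanishing at the division points. Let $D'$ be their common block diagonal part with respect to this division. After congruence by $D'^{-1/2}$, every off-diagonal block is small by Step 3. By (P4), both restrictions are within $C\{d_K(A,P)+1/K\}$ of $D'$ in the sense of $d_K$. Now (P2), (P1), and \eqref{eq:beta} complete the proof.
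\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower}, together with \eqref{eq:dnu} and \eqref{eq:beta}, give the main result.

\begin{theorem}\label{th:main}
Let $A$ be a real, symmetric, positive definite Toeplitz matrix, and let $G$ be determinant optimal in the $\tau$ algebra. For every $K\ge1$,
\[c\,\be_K(A)-\frac1K\le\inf_{0<P\in\tau}d_K(A,P)\le d_K(A,G)\le C\,\be_K(A)+\frac CK .\]
For an arbitrary sequence $\{A_n\}$ of such matrices, the following are equivalent.
\begin{itemize}
\item[\rm(a)] Some sequence of HPD $\tau$ matrices gives a strong cluster at one.
\item[\rm(b)] We have $\sup_n\be_K(A_n)\to0$ as $K\to\infty$; equivalently, $\{D(A_n)\}$ gives a strong cluster at one.
\item[\rm(c)] Some HPD circulant sequence and some HPD skew-circulant sequence both give a strong cluster at one.
\end{itemize}
When they hold, the determinant optimal preconditioners give a strong cluster in all three algebras. Conditions {\rm(b)} and {\rm(c)} are also equivalent for complex HPD Toeplitz matrices.
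\end{theorem}

\begin{remark}
Block Jacobi preconditioning of Toeplitz matrices was studied in \cite{NgSu03} under assumptions on a fixed symbol, and from the viewpoint of spectral distribution in \cite{GaSe26}. Theorem~\ref{th:main} shows that it also decides what the entire $\tau$ algebra can achieve. Circulants alone would not suffice in {\rm(c)}. Indeed, for even $n$ and the cyclic shift $S$, the matrix $I+\frac12S^{n/2}$ is circulant, while all its canonical correlations equal $\frac12$.
\end{remark}

\section{Two selected applications}\label{sc:appl}

We treat fixed symbols first and distributed order symbols second. In both cases the determinant optimal matrix can be replaced by an explicit one, by means of the next lemma.

We use the following classical facts on the space $\BMO$ of functions of bounded mean oscillation; see \cite[Chapters III and VI]{Ga07}. The space $\VMO$ is the closure of the trigonometric polynomials in $\BMO$. By Fefferman's theorem, a real $v\in\BMO$ can be written as $\gamma+a+\tilde b$. Here $\gamma$ is a constant, the tilde denotes the conjugate function, and $a,b$ are real with $\|a\|_\infty+\|b\|_\infty\le C\|v\|_{\BMO}$. If $\|b\|_\infty<\pi/2$, then $\exp(\tilde b-\ii b)$ belongs to the Hardy space $H^1$.

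Let $\|v\|_{\BMO}\le\eps\le\eps_0$, where $\eps_0$ is a small absolute constant, and let $v_n(\tht)$ be the mean of $v$ over $[\tht-1/n,\tht+1/n]$. By the John--Nirenberg inequality, the mean of $|\e^{v(\tht+t)-v_n(\tht)}-1|$ over $|t|\le2^j/n$ is at most $C\eps(j+1)\e^{C\eps j}\le C\eps2^{j/2}$. Summing over $j\ge0$ with weights $2^{-j}$ gives
\begin{equation}\label{eq:JN}
\int_{-\pi}^{\pi}\frac{n}{(1+n|t|)^2}\,\big|\e^{v(\tht+t)-v_n(\tht)}-1\big|\dif t\le C\eps .
\end{equation}

By \emph{nodes} we mean the points $2\pi j/n$ in the circulant case, and the points $\pm\tht_j$, $1\le j\le n$, in the $\tau$ case. The use of rational symbols below goes back to Trefethen \cite{Tr90}.

\begin{lemma}\label{lm:explicit}
Let $f=|r|^2\e^v$, where $v$ is real and $\|v\|_{\BMO}\le\eps\le\eps_0$. Assume that $r=p/q\ne0$, where $p,q$ are polynomials of degree at most $k$ and $q$ has no zeros on the unit circle. Let $\varphi$ be positive at the nodes, with $\big|\varphi-|r|^2\e^{v_n}\big|\le\eps\varphi$ at all but $k'$ of them. Then
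\[\nu_{C\eps}(T_n(f),P)\le4k+2k'\]
for $P=C_n(\varphi)$. If $f$ and $\varphi$ are even, the same statement holds for $P=\tau_n(\varphi)$.
\end{lemma}

\begin{proof}
In this proof, norms and inner products are those of $L^2(\e^v\dif\tht/2\pi)$, and $\simeq$ means equality up to a factor $1+O(\eps)$.

We begin with the Helson--Szeg\H o argument. Write $v=\gamma+a+\tilde b$ as above and put $E=\exp(\gamma+\tilde b-\ii b)$. Then $E\in H^1$ and $|\e^v-E|\le C\eps\e^v$. If all exponents of $u$ exceed all exponents of $w$, then $\int Eu\bar w\dif\tht=0$. Hence $|\langle u,w\rangle|\le C\eps\|u\|\|w\|$, and
\begin{equation}\label{eq:HS}
\|u+w\|^2\simeq\|u\|^2+\|w\|^2 .
\end{equation}

Let $L\in\{n,2N\}$, and let $y$ be supported on $L$ consecutive exponents. By \eqref{eq:HS}, a cyclic shift of its coefficients changes $\|y\|^2$ by a factor $1+O(\eps)$. The average over all cyclic shifts is the form of T.~Chan's circulant for $T_L(\e^v)$, whose eigenvalues are Fej\'er means of $\e^v$. The Fej\'er kernel is at most $Cn(1+n|t|)^{-2}$, so \eqref{eq:JN} yields
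\begin{equation}\label{eq:quad}
\|y\|^2\simeq\frac1L\sum_{z^L=1}\e^{v_n}|y|^2 .
\end{equation}

The vectors $x\in\cE(0,N)$ with $rx\in\cE(0,N)$ form a subspace of codimension at most $k$, since for $k<n$ it contains $q\,\cE(0,N-k)$. If such an $x$ vanishes at the exceptional nodes, then \eqref{eq:quad} gives $T_n(f)[x]=\|rx\|^2\simeq C_n(\varphi)[x]$.

In the $\tau$ case, we require that $rx\in\cE(0,N)$, that $r\check x\in\cE(-N,0)$, and that $x-\check x$ vanish at the exceptional nodes. These are at most $2k+k'$ conditions. Note that $x-\check x$ always vanishes at $z=\pm1$. By \eqref{eq:HS} and \eqref{eq:quad},
\[2T_n(f)[x]=\|rx\|^2+\|r\check x\|^2\simeq\|r(x-\check x)\|^2\simeq2\tau_n(\varphi)[x].\]
In both cases (P1) finishes the proof.
\end{proof}

We also fix a window. Let $\phi(t)=\exp\{-1/(t(1-t))\}$ on $(0,1)$ and $\phi=0$ elsewhere. For integers $M\ge2$, put $u_M=\sum_j\phi(j/M)z^j$. Repeated summation by parts gives, for every $s\ge0$,
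\begin{equation}\label{eq:window}
|u_M|+M^{-1}|\partial_\tht u_M|\le C_sM(1+M|\tht|)^{-s}\qquad(|\tht|\le\pi).
\end{equation}

\subsection{A fixed generating function}

Let $W_n$ be $|u_N|^2$, normalized to have mean one. It is an even, nonnegative trigonometric polynomial of degree $n-1$. Let $W_n*f$ be the function with Fourier coefficients $\widehat W_n(l)\hat f(l)$. The matrices $C_n(W_n*f)$ and $\tau_n(W_n*f)$ can be set up and inverted in $O(n\log n)$ operations from the entries of $T_n(f)$ alone. They are smooth-window versions of the positive kernel preconditioners of \cite{ChYi00,PoSt01}.

\begin{theorem}\label{th:fixed}
Let $f\in L^1(-\pi,\pi)$ be nonnegative and not zero almost everywhere. The following are equivalent.
\begin{itemize}
\item[\rm(a)] Some HPD circulant sequence gives a strong cluster at one for $\{T_n(f)\}$.
\item[\rm(b)] We have $f=|p|^2\e^v$, where $p$ is a polynomial and $v\in\VMO$ is real.
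\item[\rm(c)] The HPD sequence $\{C_n(W_n*f)\}$ gives a strong cluster at one for $\{T_n(f)\}$.
\end{itemize}
If $f$ is even, the same equivalence holds with $\tau$ matrices in {\rm(a)} and with $\tau_n(W_n*f)$ in {\rm(c)}.
\end{theorem}

\begin{proof}
Since $W_n*f>0$ everywhere, the matrices in (c) are HPD, and (c) implies (a).

Assume (a). In $L^2(f\dif\tht)$, let $\Pi_-$ and $\Pi_j$ be the orthogonal projections onto the closed spans of $\{z^l:l\le0\}$ and $\{z^l:l\ge j\}$. The Helson--Sarason theorem \cite{HeSa67,Sa72}, in the form given by \cite{Sa75}, states that (b) holds if and only if $\|\Pi_j\Pi_-\|\to0$ as $j\to\infty$.

Fix $l$ and consider the form $\langle u,w\rangle=\frac1{2\pi}\int fu\bar w\dif\tht$ on $\cE(-l,1)\times\cE(0,l)$. We claim that its norm $\|\cdot\|_K$ is at most
\[\eta_K=C\Big\{\sup_nd_K(T_n(f),P_n)+\frac1K\Big\}.\]
In the $\tau$ case this follows from Theorem~\ref{th:lower}(ii) by translation and restriction, with $n$ large. In the circulant case it follows from Theorem~\ref{th:lower}(i), because $\langle z^nu,w\rangle\to0$ by the Riemann--Lebesgue lemma.

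Letting $l\to\infty$ gives $s_{K-1}(\Pi_1\Pi_-)\le\eta_K$. Since $\eta_K\to0$, the operator $\Pi_1\Pi_-$ is compact. If $\log f$ were not integrable, Szeg\H o's theorem would give $\Pi_1=\Pi_-=I$ on an infinite-dimensional space, which is impossible. Thus $f=|g|^2$ for an outer function $g\in H^2$. Multiplication by $g$ maps the range of $\Pi_j$ isometrically onto $z^jH^2$, so $\Pi_j\to0$ strongly. By compactness, $\|\Pi_j\Pi_-\|=\|\Pi_j\Pi_1\Pi_-\|\to0$, and (b) follows.

Assume (b) and fix a small $\eps>0$. Approximate $v$ in $\BMO$ by a real trigonometric polynomial, and approximate the exponential of the latter uniformly by a positive trigonometric polynomial. By the Fej\'er--Riesz theorem we obtain a new representation $f=|r|^2\e^v$, in which $r$ is a polynomial of some degree $k$ and $\|v\|_{\BMO}\le\eps$.

Let $R\ge1$. At all but $CkR$ nodes $\tht$, the point $\e^{\ii\tht}$ has distance at least $R/n$ from the zeros of $r$. At such a node, factoring $r$ gives
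\[\bigg|\frac{|r(\e^{\ii(\tht+t)})|^2}{|r(\e^{\ii\tht})|^2}-1\bigg|\le\Big(1+\frac{n|t|}R\Big)^{2k}-1\le\frac{(1+n|t|)^{2k}}R .\]
By \eqref{eq:window}, $W_n(t)\le C_sn(1+n|t|)^{-s}$. We use this with $s=2$ and $s=2k+2$. Together with \eqref{eq:JN}, it yields
\[\bigg|\frac{(W_n*f)(\tht)}{|r(\e^{\ii\tht})|^2\e^{v_n(\tht)}}-1\bigg|\le C\eps+\frac{C_k}R .\]
Choose $R\ge C_k/\eps$, independently of $n$. Lemma~\ref{lm:explicit} then bounds $\nu_{C\eps}$ independently of $n$, in either algebra. This proves (c).
\end{proof}

\begin{remark}
If $f$ is bounded and bounded away from zero, {\rm(b)} says exactly that $f\in\VMO$. So continuity is not needed, while a jump rules out every circulant preconditioner, and not only the one studied in \cite{YeCh93}. For $f=|\tht|^\al$ with $\al\ge0$, condition {\rm(b)} holds exactly when $\al$ is an even integer. It also holds for $\tht^2/\log(2\pi/|\tht|)$, which is not comparable to any power of $|\tht|$.
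\end{remark}

\subsection{Distributed order FDEs}

Let $\mu_n$ be any nonzero finite positive measure on $[0,2]$, and put
\begin{equation}\label{eq:mix}
f_n(\tht)=\int_{[0,2]}|\tht|^\al\dif\mu_n(\al),\qquad A_n=T_n(f_n).
\end{equation}
The \emph{local order} of $f_n$ at $\tht>0$ is $\al_n(\tht)=\tht f_n'(\tht)/f_n(\tht)$. The scales at which it is away from $0$ and $2$ are measured by
\[\ell_n(\eps)=\int_{\{1/n\le\tht\le\pi\,:\ \eps\le\al_n(\tht)\le2-\eps\}}\frac{\mathrm d\tht}{\tht}.\]
Besides $\tau_n(f_n)$, we consider the two $\tau$ preconditioners tested in \cite{BoGr21b}. The natural one, $\tnat$, has eigenvalues $\sum_{|l|<n}\hat f_n(l)\e^{\ii l\tht_j}$. The Frobenius optimal one, $\tfro$, has eigenvalues $A_n[\psi_j]$, where $\psi_j=\sqrt{2/N}\,(\sin l\tht_j)_{l=1}^n$.

\begin{theorem}\label{th:fde}
There are absolute constants $n_0$ and $\eps_1>0$ such that the following holds for the matrices \eqref{eq:mix}, whenever $n\ge n_0$ and $0<\eps\le\eps_1$. No constant depends on $\mu_n$.
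\begin{itemize}
\item[\rm(i)] Each $P\in\{\tau_n(f_n),\tnat,\tfro\}$ is positive definite and satisfies
\[\la_{\min}(P^{-1}A_n)\ge c,\qquad\nu_{C\eps}(A_n,P)\le C_\eps\{1+\ell_n(\eps)\}.\]
\item[\rm(ii)] Every HPD circulant or $\tau$ matrix $P$ satisfies $\nu_{c\eps}(A_n,P)\ge c_\eps\ell_n(\eps)-C_\eps$.
\end{itemize}
In particular, a $\tau$ preconditioner with a strong cluster at one exists if and only if $\sup_n\ell_n(\eps)<\infty$ for every $\eps>0$. In that case all three choices in {\rm(i)} give one.
\end{theorem}

\begin{proof}
Write $f=f_n$, $\mu=\mu_n$, $\ell=\ell_n(\eps)$, and $F(t)=\log\int\e^{\al t}\dif\mu(\al)$. At $t=\log\tht$, the derivatives $F'=\al_n(\tht)$ and $F''$ are the mean and the variance of the probability measure $\tht^\al\dif\mu(\al)/f(\tht)$. Hence
\[0\le F'\le2,\qquad F''\ge0,\qquad\int_{\mathbb R}F''\dif t\le2 .\]
We also need the Fourier coefficients of $|\tht|^\al$. Deforming $[0,\pi]$ into two vertical rays gives, for $l\ge1$,
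\begin{equation}\label{eq:coef}
\begin{gathered}
\int_0^\pi\tht^\al\cos l\tht\dif\tht=-a_l+(-1)^lb_l,\\
a_l=\frac{\Gamma(\al+1)\sin(\pi\al/2)}{l^{1+\al}},\qquad
b_l=\int_0^\infty\operatorname{Im}\{(\pi+\ii s)^\al\}\,\e^{-ls}\dif s .
\end{gathered}
\end{equation}
Since $0\le\sin\al t\le2\sin t$ on $[0,\pi/2]$, we have $0\le\operatorname{Im}\{(\pi+\ii s)^\al\}\le2s(\pi+s)$. Thus $a_l$ and $b_l$ are nonnegative and nonincreasing, and $b_l\le2\pi l^{-2}+4l^{-3}$.

\emph{Step 1. The outliers for $\tau_n(f)$.}
Let $g=\max\{f,f(1/n)\}$. Then $T_n(g)\ge f(1/n)I$, while $T_n(g-f)$ is nonnegative with trace at most $f(1/n)$. By (P4) with $K=n$,
\begin{equation}\label{eq:trunc}
\nu_\eps(T_n(f),T_n(g))\le1/\eps .
\end{equation}

Choose $-\log n\le t_0\le t_1\le\log\pi$, with $t_1-t_0=\ell$, such that $F'\le\eps$ on $(-\log n,t_0)$ and $F'\ge2-\eps$ on $(t_1,\log\pi)$. Let $\Lambda$ be the continuous function that vanishes for $t\le t_0$, has derivative $F'$ on $(t_0,t_1)$, and has derivative $2$ for $t>t_1$. Then
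\[\log g(\tht)=\Lambda(\log|\tht|)+\Psi(\log|\tht|),\]
where $\Psi$ is $\eps$-Lipschitz and constant for $t\le-\log n$. The last term is therefore $n\eps$-Lipschitz in $\tht$. Its $\BMO$ norm is at most $C\eps$, because $\log|\tht|\in\BMO$.

We approximate $\e^\Lambda$ by a rational function of $\e^{2t}$. With $L=\lceil\ell\rceil$, write
\[\Lambda(t)=\sum_{i=0}^L\Lambda_i(t-t_0-i).\]
Here each $\Lambda_i$ vanishes for $t\le0$ and has $0\le\Lambda_i'\le2$. It is constant for $t\ge1$ when $i<L$, and $\Lambda_L(t)=2\max\{t,0\}$. In the variable $y=\e^{2t}/(1+\e^{2t})$, put $H_i=\e^{\Lambda_i}$ for $i<L$, and $H_L=(1-y)\e^{\Lambda_L}=\max\{y,1-y\}$.

The functions $H_i$ are at least $1/2$ and are $C$-Lipschitz on $[0,1]$. Their Bernstein polynomials of degree $\lceil\eps^{-2}\rceil$ are also at least $1/2$, and approximate them with error at most
\[C\eps\sqrt{y(1-y)}\le C\eps\,\e^{-|t|}.\]
After the translations by $t_0+i$, these errors have sum at most $C\eps$. Taking the product, we obtain a rational function $\rho$ of degree at most $C_\eps(1+\ell)$, with numerator and denominator positive on $[0,\infty)$, such that
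\[|\log\rho(\e^{2t})-\Lambda(t)|\le C\eps\qquad(t\in\mathbb R).\]

Apply the Weierstrass theorem to $\tht^2/(2-2\cos\tht)$. It gives an even trigonometric polynomial $\sigma$, depending only on $\eps$, with $\e^{-\eps}\tht^2\le\sigma(\tht)\le\e^\eps\tht^2$ on $[-\pi,\pi]$. By the Fej\'er--Riesz theorem, $\rho\circ\sigma=|r|^2$, with $r$ as in Lemma~\ref{lm:explicit} and $k\le C_\eps(1+\ell)$. Since $\Lambda$ is $2$-Lipschitz,
\[g=|r|^2\e^v,\qquad v=\Psi(\log|\tht|)+O(\eps).\]
It follows that $\|v\|_{\BMO}+\|v-v_n\|_\infty\le C\eps$. Also $f=g$ at the nodes $\pm\tht_j$. Lemma~\ref{lm:explicit}, \eqref{eq:trunc}, and (P2) now give $\nu_{C\eps}(A_n,\tau_n(f))\le C_\eps(1+\ell)$.

\emph{Step 2. The smallest eigenvalue for $\tau_n(f)$.}
A bound of this kind for a single order in $(1,2)$ is in \cite{HuLi21}. We need one that is uniform in $\al$. Let $\chi_l=|1-z^l|^2$. For $l<N$, the quadrature on the $2N$th roots of unity is exact for $\chi_l|x|^2$, so \eqref{eq:forms} gives $\tau_n(\chi_l)\le2T_n(\chi_l)$. For $l\ge N$ the same inequality holds, because $T_n(\chi_l)=2I$.

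For $0<\al\le2$, the binomial series expresses $(1-\cos\tht)^{\al/2}$ as a nonnegative combination of the functions $1-\cos^j\tht$, and hence of the $\chi_l$. We also have $|1-z|\le|\tht|\le\frac\pi2|1-z|$, and the case $\al=0$ is trivial. Integrating in $\al$ gives $\tau_n(f)\le\frac{\pi^2}2A_n$.

\emph{Step 3. The other two preconditioners.}
We show that the eigenvalues $\la_j$ of $P\in\{\tnat,\tfro\}$ are positive and satisfy
\begin{equation}\label{eq:eigs}
|\la_j/f(\tht_j)-1|\le C\log(2j)/j .
\end{equation}
Then $P\le C\tau_n(f)$ and $\nu_\eps(\tau_n(f),P)\le C_\eps$, so that (i) follows from Steps 1 and 2. By linearity it suffices to take $f=|\tht|^\al$.

For $\tnat$, we apply Abel summation to the tail of the Fourier series. By \eqref{eq:coef},
\[\Big|\frac{\la_j}{\tht_j^\al}-1\Big|\le\frac{2\Gamma(\al+1)}{(n\tht_j)^{1+\al}}+\frac{4+3/n}{n^2\tht_j^\al\cos(\tht_j/2)} .\]
For $n\ge22$ we have $n\tht_j\ge3j$. The first term is then at most $2/(3j)$ if $\al\le1$, and at most $4/(9j)$ if $\al\ge1$. The second term is at most $C/n$ if $\al\le1$ or $\tht_j\ge1/2$, and at most $1/(2j^2)$ otherwise. This proves \eqref{eq:eigs}. For $n\ge n_0$ the sum is at most $17/18$, so $\la_j>0$.

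For $\tfro$, positivity is clear. Summing a geometric series gives
\[|\psi_j(\e^{\ii\tht})|^2\le\min\Big\{n,\frac{2\sin^2\tht_j}{N(\cos\tht-\cos\tht_j)^2}\Big\}\le C\min\Big\{N,\frac{\tht_j^2}{N(\tht^2-\tht_j^2)^2}\Big\}.\]
The left side has mean one, and $\big||\tht/\tht_j|^\al-1\big|\le|\tht^2-\tht_j^2|/\tht_j^2$. In the integral for $\la_j/\tht_j^\al-1$, the region $\big||\tht|-\tht_j\big|\le1/N$ therefore contributes at most $C/j$, and its complement at most $C\log(2j)/j$. This completes the proof of (i).

\emph{Step 4. The choice of scales for} (ii).
Put
\[\omega(\tht)=\frac1{f(\tht)}\int\sin(\pi\al/2)\,\tht^\al\dif\mu(\al).\]
Since $2\sin(\pi\al/2)\ge\al(2-\al)$, we have $2\omega(\e^t)\ge F'(2-F')-F''$. The set where $F''>\eps/2$ has measure at most $4/\eps$. Hence $\omega\ge\eps/4$ on a subset of $[1/n,\pi]$ whose measure with respect to $\mathrm d\tht/\tht$ is at least $\ell-4/\eps$. Moreover, changing $\tht$ by a factor at most $2$ changes $\omega$ by a factor at most $4$.

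Let $R\ge16$. We choose values of $1/\tht\in[2R,n/R]$ greedily from this subset, with ratios at least $2R$, and round them down. This gives integers $M_1,\dots,M_K\in[R,n/R]$ with
\begin{equation}\label{eq:scales}
M_{i+1}\ge RM_i,\qquad\omega(1/M_i)\ge\frac\eps{16},\qquad K\ge\frac{\ell-4/\eps}{\log2R}-3 .
\end{equation}
The number $R$ will depend only on $\eps$, so we may assume $K\ge1$.

\emph{Step 5. Test vectors.}
We work with the inner product of $L^2(f\dif\tht/2\pi)$. For $M\in\{M_1,\dots,M_K\}$, let $x_M=z^Mu_M\in\cE(M,2M)$. This vector has nonnegative coefficients $\xi_j$, obeys \eqref{eq:window}, and satisfies $|x_M|\ge cM$ for $|\tht|\le2/M$. The function $f$ is nondecreasing in $|\tht|$, and $f(\tht)\le f(1/M)(1+M|\tht|)^2$. Hence
\[cMf(1/M)\le\|x_M\|^2\le CMf(1/M).\]
For $M<M'$, the same bounds give
\begin{equation}\label{eq:cross}
\int_{-\pi}^\pi f|x_M||x_{M'}|\dif\tht\le CMf(1/M')\le C\sqrt{M/M'}\,\|x_M\|\|x_{M'}\| .
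\end{equation}

Next, $\langle\check x_M,x_M\rangle=\sum_{i,j}\xi_i\xi_j\hat f(i+j)$, and we insert \eqref{eq:coef}. The terms $-a_l$ contribute at most $-cM\omega(1/M)f(1/M)$. By Abel summation, $|\sum_j(-1)^j\xi_j\e^{-js}|\le C\e^{-Ms}$ for $s>0$. So the terms $(-1)^lb_l$ contribute at most
\[Cf(1)\int_0^\infty s(\pi+s)\e^{-2Ms}\dif s\le CM^{-2}f(1)\le Cf(1/M).\]
Finally, \eqref{eq:window} and $0\le\tht f'\le2f$ show that the total variation of $f\,\overline{x_M}^{\,2}$ on the circle is at most $CM^2f(1/M)$. Integration by parts then bounds $|\langle z^n\check x_M,x_M\rangle|$ by $CM^2f(1/M)/n$.

For the unit vectors $e_i=x_{M_i}/\|x_{M_i}\|$ we have thus proved
\[\langle\check e_i,e_i\rangle\le-c\eps+C/R,\qquad|\langle z^n\check e_i,e_i\rangle|\le C/R .\]
For $i\ne j$, \eqref{eq:cross} bounds each of $|\langle e_i,e_j\rangle|$, $|\langle\check e_i,e_j\rangle|$, and $|\langle z^n\check e_i,e_j\rangle|$ by $CR^{-|i-j|/2}$.

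Take $R=C\eps^{-2}$ with $C$ large. The Gram matrices of $\{e_i\}$ and $\{\check e_i\}$ then lie between $I/2$ and $2I$. On the spans of these two families, each of the forms $\langle u,w\rangle$ and $\langle u,w\rangle-\langle z^nu,w\rangle$ has $K$ singular values at least $c\eps$. After translation by $m$, the two families lie in the two halves of $\mathbb C^n$. Thus $\be_K(A_n)\ge c\eps$ and $\|\Phi_+\|_K\ge c\eps$.

Theorem~\ref{th:lower} gives $d_K(A_n,P)\ge c\eps-1/K$ for every HPD circulant or $\tau$ matrix $P$. By \eqref{eq:dnu},
\[\nu_{c\eps/2}(A_n,P)\ge c\eps K/2-1,\]
and (ii) follows from \eqref{eq:scales}.
\end{proof}

\begin{corollary}\label{cr:fde}
\leavevmode
\begin{itemize}
\item[\rm(a)] For the matrices \eqref{eq:model} with $n\ge n_0$, the natural and the Frobenius optimal $\tau$ preconditioners are positive definite and give a strong cluster at one. For every $\eta\in(0,1)$, the PCG errors in exact arithmetic satisfy
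\[\|e^{(k)}\|_{A_n}\le C_\eta\,\eta^k\,\|e^{(0)}\|_{A_n}\qquad(k\ge0,\ n\ge n_0).\]
\item[\rm(b)] Suppose that all the measures $\mu_n$ in \eqref{eq:mix} are supported in one compact subset of $(0,2)$. For each sufficiently small $\eta>0$ and all large $n$, the minimum of $\nu_\eta(A_n,P)$ over the HPD circulant and $\tau$ matrices $P$ lies between $c_\eta\log n$ and $C_\eta\log n$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Let $t=\log(n\tht)>0$. Truncation lowers the mean of a geometric distribution, so
\[2-\al_n(\tht)=\frac{\sum_{j<n}jh\,\e^{-jht}}{\sum_{j<n}\e^{-jht}}\le\frac h{\e^{ht}-1}\le\frac1t .\]
Hence $\ell_n(\eps)\le1/\eps$, and Theorem~\ref{th:fde}(i) gives the strong cluster.

Let $\la_1,\dots,\la_L$ be the eigenvalues of the preconditioned matrix outside $[1-\eta,1+\eta]$. Then $L\le C_\eta$ and $\la_i\ge c$. For $k\ge L$, the polynomial $(1-\la)^{k-L}\prod_i(1-\la/\la_i)$ equals one at zero and has modulus at most $C^L\eta^{k-L}$ on the spectrum. The minimization property of PCG gives the estimate. For $k<L$ it suffices that the error does not increase.

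(b) The local order lies in the convex hull of the support of $\mu_n$. So $\ell_n(\eps)=\log(\pi n)$ for all small $\eps$, and both parts of Theorem~\ref{th:fde} apply.
\end{proof}

\section{Conclusions}\label{sc:final}

For real, symmetric, positive definite Toeplitz sequences, the existence of a $\tau$ preconditioner with a strong cluster is decided by the canonical correlations between the two halves of each matrix. For a fixed symbol this leads to the Helson--Sarason class. For the distributed order symbols \eqref{eq:mix} it leads to a condition on the local order. The matrices of \cite{BoGr21b} meet that condition because their local order approaches $2$ at high frequencies, whereas a single order in $(0,2)$ never does.

Three questions remain. We have no $O(n\log n)$ algorithm for the determinant optimal preconditioner of an arbitrary Toeplitz matrix; fast constructions were obtained only in the two settings of Section~\ref{sc:appl}. The constant in front of $\log n$ in Corollary~\ref{cr:fde}(b) is not determined. Finally, Lemma~\ref{lm:mean} applies to multilevel algebras as well, and it may help to find the least possible number of outliers for distributed order FDEs in $d\ge2$ dimensions.

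\begin{thebibliography}{99}

\bibitem{BoAn23}
{\sc Bock, A., and Andersen, M.S.}
Preconditioner design via the Bregman divergence.
{\em arXiv:2304.12162} (2023).

\bibitem{BoGr21a}
{\sc Bogoya, M., Grudsky, S.M., Mazza, M., and Serra-Capizzano, S.}
On the extreme eigenvalues and asymptotic conditioning of a class of Toeplitz matrix-sequences arising from fractional problems.
{\em arXiv:2112.02685} (2021).

\bibitem{BoGr21b}
{\sc Bogoya, M., Grudsky, S.M., Serra-Capizzano, S., and Tablino-Possio, C.}
Fine spectral estimates with applications to the optimally fast solution of large FDE linear systems.
{\em arXiv:2112.02681} (2021).

\bibitem{ChSt89}
{\sc Chan, R.H., and Strang, G.}
Toeplitz equations by conjugate gradients with circulant preconditioner.
{\em SIAM J. Sci. Statist. Comput. 10} (1989), 104--119.

\bibitem{ChYe92}
{\sc Chan, R.H., and Yeung, M.C.}
Circulant preconditioners for Toeplitz matrices with positive continuous generating functions.
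{\em Math. Comp. 58} (1992), 233--240.

\bibitem{ChYi00}
{\sc Chan, R.H., Yip, A.M., and Ng, M.K.}
The best circulant preconditioners for Hermitian Toeplitz systems.
{\em SIAM J. Numer. Anal. 38} (2000), 876--896.

\bibitem{Ch88}
{\sc Chan, T.F.}
An optimal circulant preconditioner for Toeplitz systems.
{\em SIAM J. Sci. Statist. Comput. 9} (1988), 766--771.

\bibitem{DiB95}
{\sc Di Benedetto, F.}
Analysis of preconditioning techniques for ill-conditioned Toeplitz matrices.
{\em SIAM J. Sci. Comput. 16} (1995), 682--697.

\bibitem{Ga07}
{\sc Garnett, J.B.}
{\em Bounded analytic functions}, revised first ed.
Springer, New York, 2007.

\bibitem{GaSe26}
{\sc Garoni, C., and Serra-Capizzano, S.}
Block Jacobi/Gauss-Seidel preconditioning for GLT sequences, and GLH sequences.
{\em arXiv:2606.01888} (2026).

\bibitem{HeSa67}
{\sc Helson, H., and Sarason, D.}
Past and future.
{\em Math. Scand. 21} (1967), 5--16.

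\bibitem{HuLi21}
{\sc Huang, X., Lin, X.L., Ng, M.K., and Sun, H.W.}
Spectral analysis for preconditioning of multi-dimensional Riesz fractional diffusion equations.
{\em arXiv:2102.01371} (2021).

\bibitem{KaPo21}
{\sc Kazhdan, D., and Polishchuk, A.}
Almost invariant subspaces and operators.
Preprint (2021).

\bibitem{MaSe21}
{\sc Mazza, M., Serra-Capizzano, S., and Usman, M.}
Symbol-based preconditioning for Riesz distributed-order space-fractional diffusion equations.
{\em Electron. Trans. Numer. Anal. 54} (2021), 499--513.

\bibitem{NgSu03}
{\sc Ng, M.K., Sun, H.W., and Jin, X.Q.}
Recursive-based PCG methods for Toeplitz systems with nonnegative generating functions.
{\em SIAM J. Sci. Comput. 24} (2003), 1507--1529.

\bibitem{NoSe16}
{\sc Noutsos, D., Serra-Capizzano, S., and Vassalos, P.}
Essential spectral equivalence via multiple step preconditioning and applications to ill conditioned Toeplitz matrices.
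{\em Linear Algebra Appl. 491} (2016), 276--291.

\bibitem{PoSt99}
{\sc Potts, D., and Steidl, G.}
Preconditioners for ill-conditioned Toeplitz matrices.
{\em BIT 39} (1999), 513--533.

\bibitem{PoSt01}
{\sc Potts, D., and Steidl, G.}
Preconditioners for ill-conditioned Toeplitz systems constructed from positive kernels.
{\em SIAM J. Sci. Comput. 22} (2001), 1741--1761.

\bibitem{Sa72}
{\sc Sarason, D.}
An addendum to ``Past and future''.
{\em Math. Scand. 30} (1972), 62--64.

\bibitem{Sa75}
{\sc Sarason, D.}
Functions of vanishing mean oscillation.
{\em Trans. Amer. Math. Soc. 207} (1975), 391--405.

\bibitem{Se99}
{\sc Serra-Capizzano, S.}
Superlinear PCG methods for symmetric Toeplitz systems.
{\em Math. Comp. 68} (1999), 793--803.

\bibitem{SeTy99}
{\sc Serra-Capizzano, S., and Tyrtyshnikov, E.}
Any circulant-like preconditioner for multilevel matrices is not superlinear.
{\em SIAM J. Matrix Anal. Appl. 21} (1999), 431--439.

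\bibitem{Sr11}
{\sc Sra, S.}
Positive definite matrices and the S-divergence.
{\em arXiv:1110.1773} (2011).

\bibitem{Tr90}
{\sc Trefethen, L.N.}
Approximation theory and numerical linear algebra.
In {\em Algorithms for Approximation II}, Chapman and Hall, London, 1990.

\bibitem{YeCh93}
{\sc Yeung, M.C., and Chan, R.H.}
Circulant preconditioners for Toeplitz matrices with piecewise continuous generating functions.
{\em Math. Comp. 61} (1993), 701--718.

\end{thebibliography}
\end{document}
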